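# Large Initial Learning Rates Give Integrable Parameterizations a Random Infinite-Width Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual feature-learning limits of wide neural networks are laws of large numbers: networks trained from independent seeds learn the same function. Hajjar, Chizat and Giraud showed that *integrable parameterizations* (IPs), whose intermediate weights have initial standard deviation $1/m$ at width $m$, can be trained with a large initial learning rate. For homogeneous activations, they proved that the initial intermediate matrices are then forgotten. We ask whether the seed is also forgotten for the smooth activations that perform best in their experiments.

It is not. For activations such as tanh, GeLU and ELU and at least three hidden layers, there is one choice of learning rate exponents under which each of the first two SGD steps moves every layer by order one. We compute the resulting infinite-width limit at every time step. It is a mean-field network whose weights depend explicitly on a finite-dimensional Gaussian vector. The integrable scale is the exact threshold: the limit is deterministic for larger initializations, and random at or below $1/m$ under a non-degeneracy condition. For deep IPs, the length of the initial plateau has a tail bounded below by a power law, even at infinite width.

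## 1 Introduction

Large-width asymptotics describe the training of a neural network by a model in which the width no longer appears. In the feature-learning limits of Yang and Hu (2020), the random seed disappears as well. Individual neurons remain random, but the learned function depends only on averages over neurons, and these concentrate.

Hajjar, Chizat and Giraud (2021) studied a smaller initialization, the integrable parameterization. With the usual learning rates, deep IPs do not leave their initial point. For positively homogeneous activations, a first step that is polynomially large in $m$ solves the problem. In the resulting scheme, called IP-LLR, the learnable weights move by order one and the limit is deterministic. The authors suggest that activations with $\sigma'(0)\neq0$ can be handled similarly by linearization.

A large step works by amplifying quantities that vanish with the width. Some of these quantities concentrate after rescaling, while others are sampling errors. This raises a question that, to our knowledge, has not been asked: *if the learning rates are large enough to move every layer of an IP, does the learned function still concentrate?* We show that for smooth activations it does not.

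### 1.1 Contributions

We let the intermediate weights have initial standard deviation $s_m/m$. Thus $s_m=1$ is the IP, and $s_m=\sqrt m$ would be the maximal update parameterization $\mu$P.

- In Theorem 3.2 we identify the limit in law of mini-batch SGD, at every fixed time and every depth $L\ge3$. Proposition 3.3 shows that the learning rate exponents are forced by the requirement that the first two updates be of order one.
- In Theorem 4.1 we show that the limit is deterministic if $s_m\to\infty$ and random if $s_m$ has a finite limit. For the IP, even the sign of a prediction is random.
- In Theorem 4.2 we show that for IPs with $L\ge7$, no base learning rates make a prediction converge to a non-zero constant. For $L\geq9$, the probability that the output is still near zero after $T$ steps is at least a power of $1/T$.

### 1.2 Related Work

Deep mean-field limits were constructed by Araújo et al. (2019) and Nguyen and Pham (2020). Golikov (2020) and Hajjar et al. (2021) showed that they are trivial under centered i.i.d. initialization. The latter paper is the closest to ours, and we borrow from it the large first step, its exponents and the linearization of the first pass. The $\mu$P limit has since been extended to adaptive optimizers (Yang and Littwin, 2023), with hidden weights still at scale $m^{-1/2}$. Jacot et al. (2021) and Rawal and DeWeese (2026) study the slow escape of gradient flow from a small initialization, whereas we take a fixed number of steps.

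**Randomness at large width.** Pham and Nguyen (2021) and Bordelon and Pehlevan (2023) describe fluctuations of size $m^{-1/2}$ around deterministic feature-learning limits. Randomness of order one is known in the kernel regime, through the initial function (Jacot et al., 2018), and when the depth grows with the width (Hanin and Nica, 2019). In high input dimension, small initial overlaps can decide the outcome of SGD (Ben Arous et al., 2022). In our setting the initial function tends to zero, and the depth, the input dimension and the number of steps are all fixed.

**Tools.** We use the Tensor Program for laws of large numbers. We also need the joint law of inner products that it sends to zero. Their covariance comes from an orthogonal decomposition similar to that of Chizat et al. (2022) for linear networks.

### 1.3 Organisation of the Paper and Notations

Section 2 defines the model, Section 3 describes its limit, and Section 4 studies the randomness of that limit. All proofs are in the Appendix.

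For $x,y\in\mathbb R^m$ we write $\langle x,y\rangle=x^\top y/m$, $\|x\|^2=\langle x,x\rangle$, $\|x\|_1=\frac1m\sum_a|x_a|$ and $x\otimes y=xy^\top/m$. For random variables the same symbols refer to $L^2$. Products and functions of vectors are entrywise. We write $\tilde O(a)$ for a quantity whose norm is, for each $c>0$, at most $m^ca$ with probability tending to one. The symbols $O_P$ and $o_P$ have their usual meaning.

## 2 General Setting

### 2.1 Network and Data

**Forward and backward passes.** The network has $L\geq 3$ hidden layers of width $m$. For $\xi\in\mathbb R^d$ and $2\le l\le L$, with $W^l=w^l/m$,
$$h^1=w^1\xi,\qquad h^l=W^lx^{l-1},\qquad f(\xi)=\langle w^{L+1},x^L\rangle,$$
where $x^l=\sigma(h^l)$. A first-layer bias corresponds to a constant coordinate of $\xi$. The backward pass is
$$dx^L=w^{L+1},\qquad dh^l=\sigma'(h^l)\,dx^l,\qquad dx^{l-1}=(W^l)^\top dh^l .$$

**Updates.** Step $t$ uses a fixed batch $(\xi_{t,i},y_{t,i})_{i\le B}$, with residuals $r_{t,i}=-\partial_2\ell(y_{t,i},f_t(\xi_{t,i}))/B$. We set $w^l(t+1)=w^l(t)+\eta_t\lambda_{l,t}G^l_t$, where
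$$G^1_t=\sum_ir_{t,i}\,dh^1_{t,i}\xi_{t,i}^\top,\qquad G^l_t=\sum_ir_{t,i}\,dh^l_{t,i}(x^{l-1}_{t,i})^\top,\qquad G^{L+1}_t=\sum_ir_{t,i}\,x^L_{t,i}.$$
The base learning rates $\eta_t>0$ do not depend on $m$. The choice $\lambda_{l,t}=1$ is the Naive-IP of Hajjar et al.

**Assumption 1** (Activation and loss). The function $\sigma$ is $C^1$, with $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma'$ bounded. On each open half-line, $\sigma''$ exists and is bounded and Lipschitz. Each function $\partial_2\ell(y,\cdot)$ is locally Lipschitz.

This covers tanh, ELU, and GeLU normalized to have slope one at zero.

### 2.2 Initialization and Learning Rates

Let $U^1,\dots,U^{L+1}$ have i.i.d. standard Gaussian entries. We initialize $w^1=U^1$, $w^{L+1}=U^{L+1}$, and $w^l=s_mU^l$ for $2\le l\le L$. We assume that $0<s_m\le m^{1/2-c_0}$ for some $c_0>0$, and that $s_m\to s\in[0,\infty]$. Put
$$\varepsilon=\frac{s_m}{\sqrt m},\qquad\delta=\frac{\max(s_m,1)}{\sqrt m},\qquad \theta=\lim\frac\varepsilon\delta=\min(s,1),\qquad\nu=\lim\frac1{\delta\sqrt m}=\min(1,1/s).$$
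For the IP, $\theta=\nu=1$. We use the convention $0^0=1$.

**Definition 2.1** (Learning rates).

- At $t=0$, $\lambda_{l,0}=\varepsilon^{-(L-1)}$ for $l\in\{1,L+1\}$, and $\lambda_{l,0}=\varepsilon^{-(L-2)}$ otherwise.
- At $t=1$, $\lambda_{l,1}=\delta^{-(l-3)_+-(L-1-l)_+}$.
- At $t\ge2$, $\lambda_{l,t}=1$.

For $s_m=1$, this is plain SGD with rates $\eta_tm^{-c_l}$, where $c_l$ is given below.

| | $l=1,\ L+1$ | $l=2,\ L$ | $3\le l\le L-1$ |
|---|---|---|---|
| $t=0$ | $-(L+1)/2$ | $-(L+2)/2$ | $-(L+2)/2$ |
| $t=1$ | $-L/2$ | $-(L+1)/2$ | $-L/2$ |
| $t\ge2$ | $-1$ | $-2$ | $-2$ |

The first and last rows are those of IP-LLR with degree of homogeneity one. The middle row is needed because, with smooth activations, the second gradient is still small.

## 3 The Limit is a Mean-Field Network with Random Coefficients

**Theorem 3.1** (Informal). *After two steps, each matrix $W^l$ with $3\le l\le L$ is close to a matrix of rank two. The angles between the directions used by consecutive layers converge in law, and they are random unless $s_m\to\infty$. From then on, training is mean-field gradient descent.*

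The mechanism is the following. The first step gives $W^l\approx\alpha\,g^l\otimes u^{l-1}+W^l(0)$, where $u^l$ and $g^l$ come from the first forward and backward passes. Layer $l$ writes along $g^l$, and layer $l+1$ reads along $u^l$. These two vectors are asymptotically independent and centered.

A signal therefore has two ways to cross a layer. It can go through the initial matrix, with gain $\varepsilon$, or through the sampling error $\langle u^l,g^l\rangle$, with gain $m^{-1/2}$. The two gains are comparable exactly at the integrable scale. The second step brings whatever has crossed to order one.

### 3.1 Description of the Limit

**Deterministic quantities.** Let $w\sim\mathcal N(0,I_d)$ and $g\sim\mathcal N(0,1)$ be independent. Let $\mathring r_{t,i}=-\partial_2\ell(y_{t,i},0)/B$. Define $\alpha\geq0$, the numbers $b_j$ and the function $\psi$ by
$$\alpha b_j=\eta_0\mathring r_{0,j},\qquad\psi(w)=\sum_jb_j\,\sigma(w\cdot\xi_{0,j}),\qquad\mathbb E[\psi(w)^2]=1 .$$
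Write $\beta=\eta_1$ and $r_i=\mathring r_{1,i}$, and set
$$w^+=w+\alpha g\nabla\psi(w),\qquad x^+_i=\sigma(w^+\cdot\xi_{1,i}),\qquad H_i=\alpha\,\mathbb E[\psi(w)x_i^+],$$
$$\phi_i(g)=\sigma(H_ig),\qquad\pi_i(g)=g\,\sigma'(H_ig),\qquad\Phi=\sum_ir_i\phi_i .$$

**Assumption 2** (Data). The function $\sum_j\mathring r_{0,j}\sigma(w\cdot\xi_{0,j})$ is not identically zero, so that $\alpha>0$. If $\sigma''$ jumps at zero, then all the $H_i$ are non-zero.

**What remains of the seed.** For $2\le n\le L-1$, let $\Gamma_n$ be independent centered Gaussian processes with covariance $\mathbb E[\Gamma_n(\phi)\Gamma_n(\tilde\phi)]=\mathbb E[\phi(g)\tilde\phi(g)]$. For $3\le k<n\le L-1$, let $\Gamma_{n,k}$ be further independent standard Gaussians. Put $\Gamma_{n,n}=\Gamma_2(\mathrm{id})$ for every $n$. We denote by $\Gamma$ the finite vector made of the $\Gamma_{n,k}$ and of the values of the $\Gamma_n$ at $\mathrm{id},\Phi,\pi_1,\dots,\pi_B$.

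Starting from $\rho_2=\mathbb E[g\Phi(g)]$ and $\rho'_{L-1}=\alpha$, define
$$\rho_{l+1}=\theta\rho_l+\alpha\theta^{l-1}\mu+\alpha\nu\Big(\theta^{l-2}\sum_{n=2}^l\Gamma_n(\Phi)+\sum_{3\le k\le n\le l}\theta^{l-k}\Gamma_{n,k}\,\rho_k\Big),\quad 2\le l\le L-1,\tag{3.1}$$
$$\rho'_{l-1}=\theta\rho'_l+\alpha\theta^{L-l}+\alpha\nu\sum_{l\le k\le n\le L-1}\theta^{n-l}\Gamma_{n,k}\,\rho'_n,\quad3\le l\le L-1.\tag{3.2}$$
The deterministic constant $\mu$ is given in (C.5). It equals $\rho_2/\alpha$ when $\sigma''(0)=0$.

**The limit network.** Fix $\Gamma$. Expectations and norms now refer to the neurons only. A neuron of layer $l\geq2$ is a standard Gaussian vector $(u,g,z,z')\in\mathbb R^4$. Set $X^2=\Phi(g)$, $Y^L=g+\alpha u$, $Y^{L-1}=\alpha u$, and
$$X^l=\rho_l\,g+\theta\|X^{l-1}\|\,z\quad(3\le l\le L),\qquad Y^l=\rho'_l\,u+\theta\|Y^{l+1}\|\,z'\quad(2\le l\le L-2).$$
A neuron of layer 1 is a triple $(w,g,\zeta)$ of independent variables. Here $\zeta\in\mathbb R^B$ is centered Gaussian with covariance $\mathbb E[\sigma'(H_ig)\sigma'(H_{i'}g)]$. The parameters at time 2 are
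$$\begin{aligned}
w^1(2)&=w^++\beta\sum_ir_iD_i\,\sigma'(w^+\cdot\xi_{1,i})\,\xi_{1,i},\\
W^2(2)&=\alpha\,g\otimes\psi+\beta\sum_ir_i\,\big(\sigma'(H_ig)Y^2\big)\otimes x_i^+,\\
W^l(2)&=\alpha\,g\otimes u+\beta\,Y^l\otimes X^{l-1}\qquad(3\le l\le L),\\
w^{L+1}(2)&=g+\alpha u+\beta X^L .
\end{aligned}\tag{3.3}$$
The variables $D_i$ are given in (C.7). They do not involve the $\Gamma_n(\Phi)$.

For $t\ge2$ we apply the passes and updates of Section 2.1, with expectations in place of averages. Thus $W^l$ increases by $\eta_t\sum_ir_{t,i}\,dh^l_{t,i}\otimes x^{l-1}_{t,i}$. We call the output $\mathring f_t(\xi;\Gamma)$, and we set $\mathring f_0=\mathring f_1=0$.

### 3.2 Convergence

**Theorem 3.2** (Formal version). *Under Assumptions 1 and 2, for every $T$ and every finite set $\Xi\subset\mathbb R^d$,*
$$\big(f_t(\xi)\big)_{t\le T,\ \xi\in\Xi}\ \xrightarrow[m\to\infty]{\text{law}}\ \big(\mathring f_t(\xi;\Gamma)\big)_{t\le T,\ \xi\in\Xi}.$$
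*The right-hand side is a continuous function of $\Gamma$.*

**Proposition 3.3** (The exponents are forced). *Assume also that $s>0$ and $\Phi\not\equiv0$. For $t\in\{0,1\}$ and every $l$, the root mean square of the entries of $w^l(t+1)-w^l(t)$ converges in law to a limit that is almost surely positive and finite.*

Changing an exponent of the first step thus makes an update vanish or explode. Given the first step, the same is true of the second.

## 4 The Integrable Scale is the Threshold for Concentration

**Assumption 3** (Non-degeneracy). The function $\Phi$ is not a linear combination of $\mathrm{id},\pi_1,\dots,\pi_B$.

This holds if $B=1$, $r_1H_1\ne0$ and $\sigma$ is not linear. It also holds for tanh and GeLU with any batch size, provided the $|H_i|$ are distinct and non-zero and some $r_i$ is non-zero (Appendix E.4).

### 4.1 The Learned Function is Random

**Theorem 4.1** (Threshold). *Let Assumptions 1 to 3 hold, and fix $\eta_0$.*

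1. *If $s=\infty$, then every $\mathring f_t$ is deterministic.*
2. *If $s<\infty$, then for every sufficiently small $\eta_1>0$ there is an input $\xi$ of the second batch such that $\mathring f_2(\xi;\Gamma)$ is not almost surely constant.*
3. *If $0<s<\infty$, this input can be chosen so that the law of $\mathring f_2(\xi;\Gamma)$ has support $\mathbb R$.*

**Remark 4.1.**

1. The deterministic limit need not be trivial. For tanh and $s=\infty$, we have $\rho_l=(l-1)\rho_2$ and $\rho'_l=(L-l)\alpha$. Appendix E.2 then gives $\mathring f_2\not\equiv0$ if $\rho_2>0$ and $\eta_1$ is small.
2. By continuity in the learning rates, $\mathring f_t(\xi)$ stays non-constant up to any fixed time when $\eta_2,\eta_3,\dots$ are small enough.
3. The proof of Lemma A.2 shows that resampling the single matrix $U^2$ yields an independent copy of $\Gamma$, and hence of the limit.

The proof uses that the pre-activations of layers $l\geq3$ are Gaussian at time 2. Gaussian integration by parts then expresses $\mathring f_2$ through products of the $\rho_l$ and $\rho'_l$.

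### 4.2 Long Plateaus Survive at Infinite Width

**Theorem 4.2** (Stalling). *Let Assumptions 1 to 3 hold, let $0<s<\infty$, and let $\Xi$ be finite.*

1. *Suppose $L\ge7$. For all base learning rates and all $T$, the zero trajectory is in the support of the limit law in Theorem 3.2. In particular, no $f_t(\xi)$ converges in probability to a non-zero constant.*
2. *Suppose $L\ge9$, that the batches come from a finite training set, and that $\sup_t\eta_t<\infty$. Let $q=\lfloor(L-7)/2\rfloor$. There are $c,C>0$ such that for all $T\geq1$,*
$$\liminf_{m\to\infty}\ \mathbb P\Big(\max_{t\le T,\ \xi\in\Xi}|f_t(\xi)|<C\,T^{-1/q}\Big)\ \ge\ c\,T^{-2(L-4)/q}.$$

The exponent $2(L-4)/q$ is at most 12 and tends to 4 with the depth. We do not claim that it is sharp. The idea is that when $\rho_l$ and $\rho'_l$ are both small, layer $l+1$ again reads almost nothing of what layer $l$ writes. Increasing the width does not make this event rare.

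## 5 Conclusion

With smooth activations, the learning rates that move every layer of an integrable parameterization also amplify its sampling errors. The initial intermediate matrices disappear from the limit, as in IP-LLR. However, finitely many Gaussian statistics of the initialization remain, and they change the learned function by order one. Multiplying the initial scale by any slowly diverging factor removes this effect.

Our results concern scalar outputs and the schedule of Definition 2.1, and the width tends to infinity before the number of steps. They do not cover schedules that leave some layers asymptotically unmoved during the first two steps. Whether test predictions remain random after training to convergence is an open question.

# Appendix

## A Laws of Large Numbers and Overlaps

Let $\widehat W^l=U^l/\sqrt m$, so that $W^l(0)=\varepsilon\widehat W^l$. With probability tending to one, all these matrices have operator norm at most 3. Put $P_{l,k}=\widehat W^l\cdots\widehat W^{k+1}$ and $P_{k,k}=I$, and define
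$$p^l_j=P_{l,1}\,\sigma(U^1\xi_{0,j}),\qquad u^l=\sum_jb_jp^l_j,\qquad g^l=P_{L,l}^\top U^{L+1}.$$
At finite width, $w^+$ and $x_i^+$ are defined row by row from $(U^1,g^1)$.

**The Master Theorem** (Yang, 2020; Yang and Hu, 2020, Theorem 7.4). A *program vector* is obtained from the columns of $U^1$ and from $U^{L+1}$ by finitely many pseudo-Lipschitz entrywise maps and multiplications by the $\widehat W^l$ or their transposes. Each program vector $x$ has a limit variable $Z^x$. Coordinate averages of pseudo-Lipschitz functions of program vectors converge almost surely to the corresponding expectations. Entrywise maps act in the same way on the limit variables, and
$$Z^{\widehat W^lx}=F_lZ^x+\sum_yZ^y\,\mathbb E\frac{\partial Z^x}{\partial(J_lZ^y)},\qquad Z^{(\widehat W^l)^\top y}=J_lZ^y+\sum_xZ^x\,\mathbb E\frac{\partial Z^y}{\partial(F_lZ^x)} .$$
The sums run over earlier vectors. The maps $F_l$ and $J_l$ are linear $L^2$-isometries into centered Gaussian spaces. These spaces are independent of each other and of the initial vectors.

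In particular, all empirical moments converge, so program vectors satisfy $\|x\|_\infty=\tilde O(1)$. We drop the letter $Z$ when no confusion is possible.

**Lemma A.1** (Limit variables). *Let $\phi$ be pseudo-Lipschitz and let $2\le k<l\le L$.*

1. *The variable $g^l$ is standard Gaussian and independent of the range of $F_l$. Moreover $g^{l-1}=J_lg^l$ and $p^l_j=F_lp_j^{l-1}$. This also holds for $l=2$.*
2. *$P_{l,k}\phi(g^k)=\mathbb E[g\phi(g)]\,g^l+F_l\big(P_{l-1,k}\phi(g^k)\big)$, and the last term is independent of $(g^l,(p^l_j)_j)$.*
3. *$P_{l,k}^\top p^l_j=p_j^k+J_{k+1}\big(P_{l,k+1}^\top p^l_j\big)$, and the last term is independent of $g^k$ and of the range of $F_k$.*

*Proof.* The formulas follow by induction from the rules above, using $\mathbb E\phi'(g)=\mathbb E[g\phi(g)]$. For the independence claims it suffices to compute covariances within one Gaussian space. By isometry, the covariance with $p_j^l$ in (2) reduces to $\mathbb E[p_j^k\phi(g^k)]=0$. The covariance with $g^k$ in (3) reduces to $\mathbb E[p^l_jg^l]=0$. ∎

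**Lemma A.2** (Overlaps). *Jointly over $l\le L-1$, over $k$, and over finitely many pseudo-Lipschitz functions $\phi$, the following limits hold in law:*
$$\sqrt m\,\langle u^l,P_{l,k}g^k\rangle\to N_{l,k}:=\sum_{k\le k'\le n\le l}\Gamma_{n,k'}\qquad(3\le k\le l),$$
$$\sqrt m\,\langle u^l,P_{l,2}\phi(g^2)\rangle\to N_l(\phi):=\sum_{n=2}^l\Gamma_n(\phi)+\mathbb E[g\phi(g)]\,N_{l,3}\qquad(l\geq2),$$
*where $N_{2,3}=0$. With $p_j^l$ in place of $u^l$, these inner products are $O_P(m^{-1/2})$.*

*Proof.* Let $x=\phi(g^k)$, with $\phi=\mathrm{id}$ if $k\ge3$. The inner product equals $\langle u^2,y\rangle$, where $y=P_{l,2}^\top P_{l,k}x$ does not depend on $U^2$. Conditionally on all the other matrices, $u^2$ has i.i.d. $\mathcal N(0,\|u^1\|^2)$ coordinates. The rescaled inner products are therefore conditionally jointly Gaussian, with covariances
$$\|u^1\|^2\langle y,\tilde y\rangle\to\mathbb E[Z^yZ^{\tilde y}].$$
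The same argument applies to $p_j^2$, which proves the last claim.

It remains to compute $Z^y$. Put $x^n=P_{n,k}x$ and $y^n=P_{l,n}^\top x^l$. The transposed rule gives $y^n=x^n+J_{n+1}y^{n+1}$ for $k\le n<l$, and $y^n=J_{n+1}y^{n+1}$ for $n<k$. Expanding $x^n$ by Lemma A.1(2), we get
$$Z^y=\sum_{k\le k'\le n\le l}J_3\cdots J_n\,F_n\cdots F_{k'+1}\,\tilde x^{k'},\qquad\tilde x^k=\phi(g^k),\quad\tilde x^{k'}=\mathbb E[g\phi(g)]\,g^{k'}\ \ (k'>k).$$
The terms with $n=k'$ are functions of $g^2$, because $J_3\cdots J_ng^n=g^2$.

The range of $F_n$ is orthogonal to the range of $J_{n+1}$, which contains $g^n$. Cancelling common isometries, we see that terms with $n>k'$ and different pairs $(n,k')$ are orthogonal to each other and to $g^2$. Since they lie in the Gaussian range of $J_3$, they are then orthogonal to every function of $g^2$. For a fixed pair $(n,k')$, the map applied to $\tilde x^{k'}$ is an isometry. This is the stated covariance. ∎

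## B The First Step

Let $\tau(z)=\sigma''(0^+)\max(z,0)+\sigma''(0^-)\min(z,0)$. Then
$$\sigma'(z)=1+\tau(z)+O(z^2),\qquad\sigma(z)=z+\tfrac12z\tau(z)+O(|z|^3).$$
Define $v_j=\frac12p^2_j\,\tau(p_j^2)$, $v=\sum_jb_jv_j$ and $\hat u^l=u^l+\varepsilon P_{l,2}v$. Superscripts on vectors always denote layers. Since $\delta$ is at most a negative power of $m$, we have $\tilde O(\delta^2)=o_P(\delta)$.

For $l\geq2$, the vector $h^l_{0,j}$ is conditionally i.i.d. Gaussian given the previous layer. Hence $\|h^l_{0,j}\|_\infty=\tilde O(\varepsilon^{l-1})$. Set $\tilde x^l_j=\varepsilon^{1-l}x^l_{0,j}$ and $d^l_j=\varepsilon^{l-L}dh^l_{0,j}$. The two expansions above give, layer by layer,
$$\begin{aligned}
\tilde x^1_j&=p^1_j,&\tilde x^l_j&=p^l_j+\varepsilon P_{l,2}v_j+\tilde O(\delta^2)\quad(l\ge2),\\
d^2_j&=g^2+\varepsilon g^2\tau(p^2_j)+\tilde O(\delta^2),\qquad&d^l_j&=g^l+\tilde O(\delta^2)\quad(l\ge3),
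\end{aligned}\tag{B.1}$$
and $d^1_j=\sigma'(U^1\xi_{0,j})g^1+O_P(\delta)$.

Moreover $f_0=O_P(\varepsilon^{L-1})$, so $\hat b_j:=\eta_0r_{0,j}/\alpha=b_j+O_P(\delta^2)$. The parameters after one step are thus
$$W^l(1)=\varepsilon\widehat W^l+\alpha\sum_j\hat b_j\,d^l_j\otimes\tilde x_j^{l-1},\quad w^1(1)=w^++O_P(\delta),\quad w^{L+1}(1)=g^L+\alpha u^L+O_P(\delta).\tag{B.2}$$

## C The Second Step

In this appendix, $h_i^l$, $x_i^l$, $dh^l_i$ and $dx_i^l$ refer to time 1 and to the input $\xi_{1,i}$.

### C.1 Norms Adapted to the Cancellation

An error of relative size $\delta$ is not negligible if it points in a direction read by a later layer. For $2\le k\le L-1$ we therefore set
$$|x|_k=\|x\|+\delta^{-1}\max_{j,\ k\le l\le L-1}|\langle P_{l,k}^\top p^l_j,x\rangle|,\qquad|y|'_k=\|y\|+\delta^{-1}\max_{x\in\mathcal S_k}|\langle x,y\rangle| ,$$
and $|x|_L=\|x\|$. The set $\mathcal S_k$ consists of the vectors $P_{k,n}g^n$ for $2\le n\le k$ and the vectors $P_{k,2}\pi_i(g^2)$. We use four facts.

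- **(a)** $|\widehat W^{k+1}x|_{k+1}\le3|x|_k$, and $|(\widehat W^k)^\top y|'_{k-1}\le3|y|'_k$ for $k\geq3$.
- **(b)** By Lemma A.2, $|g^k|_k$, $|\phi_i(g^2)|_2$, $|\pi_i(g^2)|_2$ and $|p_j^k|'_k$ are $O_P(1)$.
- **(c)** Both norms are at most $O_P(\delta^{-1})\|\cdot\|$.
- **(d)** If $\|e\|=o_P(1)$ and $\|e\|_1=\tilde O(\delta^2)$, then both norms of $e$ are $o_P(1)$. Indeed, the test vectors have sup norm $\tilde O(1)$.

By (B.1), $|\langle\tilde x^k_j,x\rangle|=O_P(\delta)|x|_k$ and $|\tilde x_j^k|'_k=O_P(1)$. Also, $\sum_j\hat b_j\tilde x^k_j-\hat u^k$ is $\tilde O(\delta^2)$, and so is $d^k_j-g^k$ for $k\ge3$. Substituting in (B.2), we obtain uniformly in $x$ and $y$:
$$\big|\delta^{-1}W^{k+1}(1)x-\theta\widehat W^{k+1}x-\alpha\delta^{-1}\langle\hat u^k,x\rangle g^{k+1}\big|_{k+1}=o_P(1)\,|x|_k\quad(2\le k\le L-1),\tag{C.1}$$
$$\big|\delta^{-1}W^k(1)^\top y-\theta(\widehat W^k)^\top y-\alpha\delta^{-1}\langle g^k,y\rangle\hat u^{k-1}\big|'_{k-1}=o_P(1)\,|y|'_k\quad(3\le k\le L-1).\tag{C.2}$$
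All the linear maps in these two formulas have norm $O_P(1)$ for the adapted norms.

### C.2 Forward Pass

Let $K_{ji}=\mathbb E[\sigma(w\cdot\xi_{0,j})x_i^+]$ and define the program vector
$$e_i=\widehat W^2x^+_i+\alpha g^2\sum_jb_jK_{ji}\,\tau(p_j^2).$$
Define recursively
$$\bar X^2_i=\phi_i(g^2)+\varepsilon\,\sigma'(H_ig^2)e_i,\qquad\bar X_i^{l+1}=\theta\widehat W^{l+1}\bar X^l_i+A_{l+1,i}\,g^{l+1},\qquad A_{l+1,i}=\alpha\delta^{-1}\langle\hat u^l,\bar X^l_i\rangle .$$
By (a) to (c), $|\bar X_i^l|_l$ and $A_{l,i}$ are $O_P(1)$. Thus $\bar X_i^l$ is a combination of program vectors with tight coefficients.

**Lemma C.1.** *For $2\le l\le L$, we have $|\delta^{2-l}x^l_i-\bar X^l_i|_l=o_P(1)$.*

*Proof.* **Layer 2.** The vector $g^1$ equals $\|g^2\|$ times a standard Gaussian vector independent of $U^1$, and $\|g^2\|=1+O_P(m^{-1/2})$. With (B.2), this gives $\langle p^1_j,x^1_i\rangle=K_{ji}+O_P(\delta)$. Hence
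$$h^2_i=H_ig^2+\Delta_i+\tilde O(\delta^2),\qquad\Delta_i=\varepsilon e_i+\omega_ig^2,\tag{C.3}$$
for a scalar $\omega_i=O_P(\delta)$. Since $\|\Delta_i\|_\infty=\tilde O(\delta)$, we get $x^2_i=\bar X^2_i+\omega_i\pi_i(g^2)+\tilde O(\delta^2)$. Facts (b) and (c) give the claim.

**Layers $l\ge3$.** By induction and (C.1), the claim holds with $h^l_i$ in place of $x^l_i$. It remains to show that $\delta^{2-l}Q(h^l_i)$ is negligible, where $Q(z)=\sigma(z)-z$. The function $Q$ is Lipschitz and satisfies $|Q'(z)|\le C|z|$. Comparing $h_i^l$ with $\delta^{l-2}\bar X^l_i$, whose sup norm is $\tilde O(\delta^{l-2})$, gives $\|Q(h_i^l)\|=o_P(\delta^{l-2})$. This suffices when $l=L$.

If $l\ge4$, then $\delta^{2-l}\|Q(h_i^l)\|_1\le C\delta^{2-l}\|h^l_i\|^2=O_P(\delta^2)$, and (d) applies.

If $l=3<L$, then (B.2) gives
$$h^3_i=\delta V+\tilde O(\delta^2),\qquad V=a\,\widehat W^3\phi_i(g^2)+a'g^3,\tag{C.4}$$
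with tight scalars $a,a'$. Therefore $\|Q(h^3_i)-\frac12\delta^2V\tau(V)\|_1=\tilde O(\delta^3)$. For fixed $(a,a')$, Lemma A.1 shows that each test variable $P_{n,3}^\top p^n_j$ is centered and independent of $V$. Its inner product with $V\tau(V)$ thus tends to zero. The convergence is locally uniform in $(a,a')$, because the inner product is locally Lipschitz in $(a,a')$ with a tight constant. Hence $|\delta^{-1}Q(h^3_i)|_3=o_P(1)$. ∎

The lemma applies to any input. In particular $f_1(\xi)=O_P(\delta^{L-2})$, and $r_{1,i}\to r_i$ in probability.

We now identify the coefficients. Put $A_l=\sum_ir_iA_{l,i}$. Unrolling the recursion,
$$\bar X^l_i=\theta^{l-2}P_{l,2}\bar X^2_i+\sum_{k=3}^l\theta^{l-k}A_{k,i}P_{l,k}g^k.$$
Lemma A.1 gives the three limits
$$\langle u^l,P_{l,2}(\sigma'(H_ig^2)e_i)\rangle\to\mathbb E[u^2\sigma'(H_ig^2)e_i],\quad\langle P_{l,2}v,P_{l,2}\phi(g^2)\rangle\to\mathbb E[v]\,\mathbb E[\phi],\quad\langle P_{l,2}v,P_{l,k}g^k\rangle\to0 .$$
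Define
$$\mu=\sum_ir_i\,\mathbb E[u^2\sigma'(H_ig^2)e_i]+\mathbb E[v]\,\mathbb E[\Phi].\tag{C.5}$$
If $\tau=0$, this equals $\sum_ir_iH_i\,\mathbb E\sigma'(H_ig)/\alpha=\rho_2/\alpha$.

By Lemma A.2, the $A_l$ converge jointly in law to the solution of
$$A_{l+1}=\alpha\theta^{l-1}\mu+\alpha\nu\Big(\theta^{l-2}N_l(\Phi)+\sum_{k=3}^l\theta^{l-k}A_kN_{l,k}\Big).$$
Set $\rho_{l+1}=\theta\rho_l+A_{l+1}$. The coefficient of $\Gamma_{n,k}$ in the bracket is then $\theta^{l-k}\rho_k$, which yields (3.1). By Lemma A.1(2), the limit variable of $\sum_ir_i\bar X^l_i$ is $X^l$.

### C.3 Backward Pass

Let $\bar Y^L=g^L+\alpha u^L$, $A'_{L-1}=\alpha$ and $\bar Y^{L-1}=\alpha\hat u^{L-1}+\varepsilon(\widehat W^L)^\top\bar Y^L$. For $3\le k\le L-1$, define
$$\bar Y^{k-1}=\theta(\widehat W^k)^\top\bar Y^k+A'_{k-1}\hat u^{k-1},\qquad A'_{k-1}=\alpha\delta^{-1}\langle g^k,\bar Y^k\rangle.$$
As before, the coefficients and the norms $|\bar Y^k|'_k$ are tight. For $2\le k\le L-1$,
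$$\bar Y^k=\sum_{l=k}^{L-1}\theta^{l-k}A'_l\,P_{l,k}^\top\hat u^l+\theta^{L-1-k}\varepsilon\,P_{L,k}^\top\bar Y^L.\tag{C.6}$$
Since $\langle P_{L,k}g^k,\bar Y^L\rangle\to1$, the $A'_k$ converge in law, jointly with the $A_l$, to the solution of
$$A'_{k-1}=\alpha\theta^{L-k}+\alpha\nu\sum_{l=k}^{L-1}\theta^{l-k}A'_lN_{l,k}.$$
Setting $\rho'_{k-1}=\theta\rho'_k+A'_{k-1}$ yields (3.2). By Lemma A.1, the limit variable of $\bar Y^k$ is $Y^k$, and $(u,g,z,z')$ are independent in each layer.

**Lemma C.2.** *We have $\|dh^L_i-\bar Y^L\|=o_P(1)$. For $2\le k\le L-1$, we have $|\delta^{k+1-L}dx^k_i-\bar Y^k|'_k=o_P(1)$. For $3\le k\le L-1$, the same holds with $dh^k_i$ in place of $dx^k_i$.*

*Proof.* The first claim follows from (B.2) and $\|h^L_i\|=O_P(\delta)$. It implies $\langle d^L_j,dh_i^L\rangle\to1$. Together with (B.2) and (c), this gives the claim for $dx^{L-1}_i$.

Formula (C.2) passes from $dh_i^k$ to $dx_i^{k-1}$. It remains to pass from $dx^k_i$ to $dh^k_i$ for $k\ge3$. Let $y=\delta^{k+1-L}dx^k_i$ and $e=(\sigma'(h^k_i)-1)y$. Then
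$$\|e\|\le C\|y-\bar Y^k\|+C\|h^k_i\|\,\|\bar Y^k\|_\infty=o_P(1).$$
If $k\ge4$, then $\|e\|_1\le C\|h_i^k\|\|y\|=O_P(\delta^2)$, and (d) applies.

If $k=3$, then (C.4) gives $\sigma'(h^3_i)-1=\delta\tau(V)+\tilde O(\delta^2)$. For $x\in\mathcal S_3$ we obtain $\delta^{-1}\langle x,e\rangle=\langle x\tau(V),\bar Y^3\rangle+o_P(1)$. For fixed coefficients, the limit variable of $\bar Y^3$ is centered and independent of $(x,V)$, by Lemma A.1. As in Lemma C.1, the inner product tends to zero locally uniformly in the coefficients. ∎

By (C.3), it follows that $\delta^{3-L}dh_i^2=\sigma'(H_ig^2)\bar Y^2+o_P(1)$ in the norm $\|\cdot\|$.

For the first layer we need one more order. Write $\sigma'(h_i^2)=\sigma'(H_ig^2)+\sigma''(H_ig^2)\Delta_i+e$. Up to a term $\tilde O(\delta^2)$,
$$|e|\le C\Delta_i^2+C|\Delta_i|\,\mathbf 1\{|H_ig^2|\le|\Delta_i|\}.$$
The indicator is needed only if $\sigma''$ jumps. In that case $H_i\ne0$, so it selects a vanishing fraction of the coordinates. Hölder's inequality gives $\|g^2e\|=o_P(\delta)$.

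The term $\omega_ig^2$ in $\Delta_i$ does not contribute, because $Y^2$ is centered and independent of $g^2$. Thus (B.1), (B.2) and Lemma C.2 give
$$\delta^{2-L}dx^1_i=\theta(\widehat W^2)^\top\big(\sigma'(H_ig^2)\bar Y^2\big)+\alpha\sum_jb_jM_{ij}\,p_j^1+o_P(1),$$
where
$$M_{ij}=\delta^{-1}\langle\pi_i(g^2),\bar Y^2\rangle+\theta\langle E_{ij},\bar Y^2\rangle,\qquad E_{ij}=g^2\sigma''(H_ig^2)e_i+\pi_i(g^2)\tau(p^2_j).$$
Averages involving $\sigma''(H_ig^2)$ converge, since this factor is bounded and almost surely continuous under the limit law. By (C.6) and Lemma A.2, $M_{ij}$ converges in law, jointly with the other coefficients, to
$$\mathring M_{ij}=\nu\sum_{l=2}^{L-1}\theta^{l-2}A'_lN_l(\pi_i)+\theta^{L-2}\,\mathbb E[g\pi_i(g)]+\theta\rho'_2\big(\mathbb E[v]\,\mathbb E[\pi_i]+\mathbb E[u^2E_{ij}]\big).$$
By the transposed rule, the limit variable of $\delta^{2-L}dx^1_i$ is
$$D_i=\theta\rho'_2\,\mathbb E[\sigma'(H_ig)]\,\psi(w)+\theta\|Y^2\|\,\zeta_i+\alpha\sum_jb_j\mathring M_{ij}\,\sigma(w\cdot\xi_{0,j}).\tag{C.7}$$
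Here $\zeta$ is independent of $g^1$ because $\mathbb E[g\,\sigma'(H_ig)Y^2]=0$.

## D Proofs of Theorem 3.2 and Proposition 3.3

*Proof of Theorem 3.2.* We have seen that $f_0$ and $f_1$ tend to zero. The factor $\lambda_{l,1}$ cancels exactly the powers of $\delta$ found in Appendix C. Consequently, up to errors $o_P(1)$ in $\|\cdot\|$ or in operator norm, the parameters at time 2 are finite combinations of program vectors or of their outer products. The coefficients are polynomials in the rescaled overlaps of Lemma A.2. Replacing overlaps and vectors by their limits gives (3.3).

Now consider networks on probability spaces $\Omega_1,\dots,\Omega_L$, with square-integrable outer weights and bounded operators $W^l:L^2(\Omega_{l-1})\to L^2(\Omega_l)$. For such networks, the output and one SGD step with $\lambda=1$ are continuous in the parameters. For the forward pass, this is because $\sigma$ is Lipschitz. For the backward pass, if $h_n\to h$ and $y_n\to y$ in $L^2$, then $\sigma'(h_n)y_n\to\sigma'(h)y$ in $L^2$ by dominated convergence.

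In each layer, the empirical law of the finitely many program vectors converges in the Wasserstein distance $W_2$. Let $\Omega_l$ carry the limit variables and an independent uniform variable. An optimal coupling partitions $\Omega_l$ into $m$ sets of equal measure, in such a way that the corresponding step functions converge in $L^2$ to the limit variables. This embedding of $\mathbb R^m$ is isometric and commutes with both passes and with the updates.

Take any sequence of realizations along which the rescaled overlaps converge, while the errors and the Wasserstein distances tend to zero. Along it, the embedded parameters at time 2 converge, and therefore so do all later outputs. Lemma A.2 and the extended continuous mapping theorem give convergence in law. Finally, (3.3) is continuous in $\Gamma$, hence so is $\mathring f_t$. ∎

*Proof of Proposition 3.3.* The updates have rank at most $B$, so their Hilbert–Schmidt norms converge as well. For intermediate layers, these norms are the root mean squares in the statement.

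At $t=0$ the limit is $\alpha$ for $l\geq2$. For $l=1$ it is proportional to $\|\nabla\psi\|$, which is positive because $\psi(0)=0$ and $\psi\not\equiv0$.

At $t=1$, all the $X^l$ and $Y^l$ are non-zero, because $\theta>0$ and $\Phi\not\equiv0$. This settles the layers $l\ge3$. For the other two, let $\Psi(a,w)=\sum_ir_i\sigma'(H_ia)\sigma(w\cdot\xi_{1,i})$. Then $\alpha\,\mathbb E[\Psi(a,w^+)\psi(w)]=\Phi'(a)$, which is not identically zero since $\Phi(0)=0$. This settles $l=2$.

For $l=1$, the part of the update involving $\zeta$ is orthogonal to the rest. Its squared norm is a positive multiple of $\mathbb E|\nabla_w\Psi(a,w^+)|^2$, where $a$ is an independent standard Gaussian. This is positive, because $w^+$ has full support, $\Psi(a,0)=0$ and $\Psi\not\equiv0$. ∎

## E Proofs of the Results of Section 4

### E.1 The Coefficients Can Be Prescribed

Let $\Phi_\perp\neq0$ be the component of $\Phi$ orthogonal to $\mathrm{id},\pi_1,\dots,\pi_B$. Suppose that $0<s<\infty$. Consider the following variables, in this order, each matched with a coefficient:

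- $\Gamma_{L-1,k}$ is matched with $\rho'_{k-1}$, for $k=L-1,\dots,3$;
- $\Gamma_l(\Phi_\perp)$ is matched with $\rho_{l+1}$, for $l=2,\dots,L-1$.

These variables are independent non-degenerate Gaussians. Complete them into a system of independent coordinates for $\Gamma$. By (3.1) and (3.2), each coefficient is affine in its matched variable with a constant non-zero slope, and it does not depend on later variables of the list.

Therefore $(\rho_3,\dots,\rho_L,\rho'_2,\dots,\rho'_{L-2})$ takes every value on the support of $\Gamma$. For $0\le\lambda\le1$, define
$$\mathcal E_\lambda=\big\{|\Gamma|\le C_0,\ \ |\rho_l|\le\lambda\text{ and }|\rho'_l|\le\lambda\text{ for }3\le l\le L-2\big\}.$$
Restrict the unconstrained coordinates to a bounded set, and impose the constraints in order. Each constraint confines one coordinate to an interval of length proportional to $\lambda$, located in a bounded set. For $L\geq5$ and $C_0$ large, it follows that
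$$\mathcal E_0\neq\emptyset,\qquad\mathbb P(\mathcal E_\lambda)\ge c\,\lambda^{2(L-4)}.\tag{E.1}$$

If $s=0$, the recursions reduce to $\rho_3=\alpha\Gamma_2(\Phi)$, $\rho_{l+1}=\alpha\Gamma_2(\mathrm{id})\rho_l$ and $\rho'_{l-1}=\alpha\Gamma_2(\mathrm{id})\rho'_l$ for $l\geq3$. So for every $s<\infty$, there is a point $\Gamma^+$ of the support at which all $\rho_l$ with $l\geq3$ and all $\rho'_l$ are positive.

### E.2 Proof of Theorem 4.1

If $s=\infty$, then $\nu=0$ and $\Gamma$ does not appear in the limit. This proves (1).

Let $s<\infty$. In the limit network at time 2, put $R_l=\mathbb E[u\,x^l]$, $S_l=\mathbb E[X^lx^l]$ and $\kappa_l=\mathbb E[\sigma'(h^l)]$. For $l\ge3$, the pre-activation $h^l=\alpha R_{l-1}g+\beta S_{l-1}Y^l$ is Gaussian. Integration by parts gives
$$R_l=\kappa_l\beta\rho'_l\,S_{l-1},\qquad S_l=\kappa_l\alpha\rho_l\,R_{l-1}\qquad(3\le l\le L-1),\tag{E.2}$$
$$\mathring f_2=\kappa_L\big[(1+\beta\rho_L)\Lambda+\alpha^2\beta S_{L-1}\big],\qquad\Lambda=\alpha R_{L-1}+\beta S_{L-1}.\tag{E.3}$$

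Fix $\Gamma=\Gamma^+$ and let $\beta\to0$. On the input $\xi_{1,i}$, formula (3.3) gives, in $L^2$,
$$h^2=(H_i+O(\beta))\,g+\beta Y^2\sum_{i'}r_{i'}\sigma'(H_{i'}g)\,\mathbb E[x^+_{i'}x^+_i]+O(\beta^2).$$
Hence $R_2=O(\beta)$, and $\kappa_l=1+O(\beta)$ for $l\ge3$. Moreover,
$$\sum_ir_iS_2(\xi_{1,i})\to\|\Phi\|^2>0,\qquad\frac1\beta\sum_ir_iR_2(\xi_{1,i})\to\rho'_2\Big\|\sum_ir_i\,\sigma'(H_ig)\otimes x_i^+\Big\|^2_{\rm HS}\ge0.\tag{E.4}$$
Unrolling (E.2), there are constants $c,c'>0$, independent of $i$, such that
$$\Lambda=\beta^{\lfloor(L-1)/2\rfloor}(c+O(\beta))\,S_2+\beta^{\lfloor L/2\rfloor}(c'+O(\beta))\,R_2/\beta .$$
The output $\mathring f_2$ has an expansion of the same form. By (E.4), for small $\beta$ we have $\kappa_L>0$ on the second batch, and
$$\sum_ir_i\Lambda(\xi_{1,i})>0,\qquad\sum_ir_i\mathring f_2(\xi_{1,i})>0 .$$

**The case $s>0$ or $L=3$.** Choose $i$ with $\Lambda(\xi_{1,i})\ne0$. Starting from $\Gamma^+$, vary only the coordinate $\Gamma_{L-1}(\Phi_\perp)$. In (3.3) this changes only $\rho_L$, and it does so affinely with slope $\alpha\nu\theta^{L-3}\ne0$. By (E.3), $\mathring f_2(\xi_{1,i})$ takes every real value. Since it is continuous in $\Gamma$, its law has support $\mathbb R$. This proves (3), and (2) in this case.

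**The case $s=0$ and $L\ge5$.** At $\Gamma=0$ we have $\rho_3=\rho'_3=0$, so $\mathring f_2\equiv0$ by (E.2). At $\Gamma^+$, some $\mathring f_2(\xi_{1,i})$ is non-zero. Continuity gives (2).

**The case $s=0$ and $L=4$.** Starting from $\Gamma^+$, increase $\Gamma_2(\Phi_\perp)$ by one. This raises $\rho_3$ and $\rho_4$ by positive amounts $a_3$ and $a_4$. It leaves $R_2$, $S_2$ and $\kappa_3$ unchanged, and it changes $h^4$, hence $\kappa_4$, by $O(\beta^2)$. By (E.2) and (E.3), $\mathring f_2$ changes by
$$\beta^2\big[\alpha^2a_4S_2+\alpha(1+\alpha^2)a_3R_2/\beta\big]+O(\beta^3).$$
By (E.4), the sum of these changes weighted by the $r_i$ is positive for small $\beta$. Continuity again gives (2). ∎

### E.3 Proof of Theorem 4.2

Fix $\Gamma\in\mathcal E_\lambda$. Define operators $W^l_*$ as in (3.3), after deleting the term $\rho_kg$ from $X^k$ and the term $\rho'_ku$ from $Y^k$ for every $3\le k\le L-2$.

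For $3\le l\le L-2$, the range of $W^l_*$ lies in the span of $(g,z')$, and the range of $(W_*^{l+1})^\top$ lies in the span of $(u,z)$. These two pairs are independent and centered. Hence, for all $x$ and $y$,
$$W_*^{l+1}\sigma(W^l_*x)=0,\qquad(W^l_*)^\top\big[\sigma'(W^l_*x)\,(W_*^{l+1})^\top y\big]=0.\tag{E.5}$$

Suppose that the current parameters are within distance $\lambda$ of their values at time 2. Then they are bounded, and $\|W^l-W^l_*\|_{\rm op}\le C\lambda$. Comparing with (E.5), we obtain for $3\le l\le L-2$
$$\|x^{l+1}\|\le C\lambda\|x^{l-1}\|,\qquad\|dh^{l-1}\|\le C\lambda\|dh^{l+1}\|.$$
For the second bound, first replace the two operators by their starred versions. Then replace $\sigma'(h^l)$ by $\sigma'(W^l_*x^{l-1})$. This last difference has norm at most $C\lambda$ and is integrated against a product of two Gaussian variables, so the Cauchy–Schwarz inequality applies.

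Iterating, for $2\le l\le L-1$,
$$\|x^l\|\le C\lambda^{\lfloor(l-2)/2\rfloor},\qquad\|dh^l\|\le C\lambda^{\lfloor(L-1-l)/2\rfloor}.$$
The update of a layer $3\le l\le L-1$ is bounded by $C\max_i\|dh^l_i\|\|x_i^{l-1}\|\le C\lambda^{\lfloor(L-5)/2\rfloor}$. The other updates and the outputs are at most $C\lambda^{\lfloor(L-3)/2\rfloor}$.

If $L\ge7$, take $\lambda=0$. At a point of $\mathcal E_0$ the limit network is stationary and its output is zero. Continuity in $\Gamma$ proves (1).

If $L\ge9$, each step moves the parameters by at most $C\lambda^{q+1}$, with $C\geq1$. Choose $\lambda=(CT)^{-1/q}$. By induction, the parameters stay within distance $\lambda$ of their values at time 2 for $T$ steps. During this time the outputs on $\Xi$ are at most $C\lambda$. Statement (2) now follows from (E.1), Theorem 3.2 and the portmanteau theorem. ∎

### E.4 Sufficient Conditions for Assumption 3

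Let $B=1$ and $r_1H_1\ne0$. If the assumption fails, then $\sigma(z)=az+bz\sigma'(z)$ for some $a$ and $b$. If $b=0$, then $\sigma$ is linear. Otherwise, on each half-line, $\sigma$ is a linear function plus a multiple of $|z|^{1/b}$ (if $b\ne1$) or of $z\log|z|$ (if $b=1$). Since $\sigma'$ is bounded and continuous, $\sigma$ is again linear.

Now let $\sigma$ be analytic and not a polynomial, and let the $|H_i|$ be distinct and non-zero. Suppose that $\Phi=a\,\mathrm{id}+\sum_ic_i\pi_i$. Comparing Taylor coefficients gives $\sum_i(r_i-nc_i/H_i)H_i^n=0$ for infinitely many $n$. Among the indices with $(r_i,c_i)\ne0$, the one with the largest $|H_i|$ would dominate this sum. There is therefore no such index, and all the $r_i$ vanish.
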